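# How Much Can Sequential Bidding Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the pivotal (VCG) mechanism for combinatorial auctions when $n\ge2$ players announce their valuations publicly, once each, in a uniformly random order. Each player follows an optimal strategy in the sense of Apt and Markakis. Such strategies preserve efficiency but can lower the payments. For generic valuations we ask how small the expected total payment can become, as a fraction of the total payment under truth-telling.

For unit demand players this fraction is exactly $1/2$, for every $n$ and with arbitrarily many different items. For gross substitutes valuations and players who do not overbid, it lies between $(\sqrt2-o(1))/\sqrt n$ and $2/\sqrt n$. For submodular valuations it lies between $1/n$ and $2/n$. For single-minded and for arbitrary monotone valuations it is exactly $1/n$.

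## 1 Introduction

### 1.1 Motivation

A group that uses the pivotal mechanism to divide items among its members loses the money that the mechanism collects. One remedy is to redistribute part of the payments [8, 14]. Apt and Markakis [1] studied another: keep the mechanism, but let the players bid one after another. In a Vickrey auction a player who has already been outbid can then bid $0$. This costs him nothing and may help the winner.

They showed that this behaviour maximizes the social welfare among all vectors of *optimal strategies*, which are the strategies that are best responses to every fixed vector of later bids. The Bailey-Cavallo mechanism is treated in [1, 3]. The public project problem is treated by Apt and Estévez-Fernández [2], to whom the notion of an optimal strategy is due.

These results identify the best strategies but do not bound what they achieve. We ask here what share of the payments sequential bidding can save. We do so for combinatorial auctions, a setting left open in [1].

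### 1.2 Random order

For a fixed order everything can be saved: if the highest bidder in a Vickrey auction moves first, he pays nothing. So we draw the order at random, as suggested in [1]. With one item the answer is then easy. The runner-up precedes the winner with probability $1/2$, and in that case he cannot safely lower his bid.

With several items a payment is determined by a whole chain of reassignments, and each player on the chain may be able to conceal his link. Even under unit demand the expected payment of a single player can fall by a factor of $n-1$. So it is not clear that any constant share of the total survives.

The question also concerns a seller whose auction leaks bids. Fischer, Güth, Kaplan and Zultan [6] study the multiple equilibria that such leaks create in a single item second-price auction. Häfner, Pycia and Zeng [9] study mechanisms that have an equilibrium in which leaks are ignored. We instead bound the effect of every selection of optimal strategies. Partial reports in the simultaneous VCG mechanism are studied in [11], and the gap between the information needed for an allocation and for its payments in [5]. We know of no earlier bound for sequential bidding in combinatorial auctions.

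### 1.3 Results

The table gives the smallest possible ratio between the expected total payment and the total payment under truth-telling. Throughout, the order is uniformly random and the valuations are generic, that is, free of ties in the sense of Section 2. Without genericity the ratio can be $0$.

| Valuations | All optimal strategies | Optimal strategies without overbidding |
|---|---|---|
| unit demand | $1/2$ | $1/2$ |
| gross substitutes | between $1/n$ and $2/\sqrt n$ | between $(\sqrt{2n}-5/2)/n$ and $2/\sqrt n$ |
| submodular | between $1/n$ and $2/n$ | between $1/n$ and $2/n$ |
| all monotone | $1/n$ | $1/n$ |

For single-minded players the ratio over all optimal strategies is also $1/n$.

So under unit demand the players never save more than the one half that they can save with a single item. Without overbidding, gross substitutes form an intermediate case of order $1/\sqrt n$. For gross substitutes with overbidding we do not determine the order of magnitude.

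Sections 2 and 3 introduce the setting. In Section 4 we show what every optimal announcement has to reveal. The main results, on unit demand and on gross substitutes, are in Sections 5 and 6. Section 7 treats the remaining classes and Section 8 lists open problems.

## 2 Preliminaries

### 2.1 Combinatorial auctions

Let $N$ be a set of $n\ge2$ players and $M$ a finite set of items. A **valuation** is a monotone function $v:2^M\to\mathbb R_+$ with $v(\emptyset)=0$. An **allocation** of $T\subseteq M$ among $A\subseteq N$ is a family $(X_j)_{j\in A}$ of disjoint subsets of $T$. For a vector $b$ of valuations let $W_A(T;b)$ be the maximum of the welfare $\sum_{j\in A}b_j(X_j)$ over these allocations. Put $W(b):=W_N(M;b)$. We abbreviate $A\setminus\{i\}$ to $A-i$.

Both the types and the announcements are taken from one of the following classes $\mathcal V$:

- all valuations;
- **submodular** valuations;
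- **gross substitutes** valuations: if a bundle is optimal at some item prices and some prices rise, then some bundle that is optimal at the new prices contains those of its items whose prices did not change;
- **unit demand** valuations: $v(T)=\max_{e\in T}v(\{e\})$;
- **single-minded** valuations: a fixed value for the supersets of one nonempty bundle, and $0$ otherwise.

Each class is closed under multiplication by $\lambda\in[0,1]$.

An **assignment valuation** is given by a weighted bipartite graph between items and *slots*. The value of $T$ is the largest weight of a matching of items from $T$ to slots. We use the following known facts [7, 12]. Additive and assignment valuations are gross substitutes. If all $b_j$ are gross substitutes, then $W_A(\cdot\,;b)$ is submodular.

### 2.2 The pivotal mechanism

Fix a rule $f$ that selects for each $b$ an **efficient** allocation, that is, one of welfare $W(b)$. Ties may be broken arbitrarily. In the unit demand case we assume, as usual, that $f$ gives each player at most one item. Player $i$ pays
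$$p_i(b):=W_{N-i}(M;b)-\sum_{j\ne i}b_j(f_j(b))\ \ge 0 .$$
The total payment is $P(b):=\sum_ip_i(b)$. If player $i$ has type $\theta_i$, his final utility is $\theta_i(f_i(b))-p_i(b)$.

### 2.3 Generic types

Call an allocation **lean** for $\theta$ if removing any item from a player's bundle strictly lowers his value. We call $\theta$ **generic** if different lean allocations have different welfare.

A unit demand vector is generic if its positive item values are linearly independent over $\mathbb Q$. A vector of gross substitutes, submodular or arbitrary valuations becomes generic after adding suitable, arbitrarily small additive valuations.

Every allocation can be made lean by discarding items, without changing any player's value. So for generic $\theta$ the following holds.

> **(G)** For all $A$ and $T$ there is a unique lean optimal allocation $Y$ of $T$ among $A$. Every optimal allocation $Z$ of $T$ among $A$ satisfies $Z_j\supseteq Y_j$ and $\theta_j(Z_j)=\theta_j(Y_j)$ for all $j\in A$.

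We write $S$ for the lean efficient allocation of $\theta$, and put
$$S_A:=\bigcup_{j\in A}S_j,\qquad w(A):=\sum_{j\in A}\theta_j(S_j).$$
Thus $p_i(\theta)=W_{N-i}(M;\theta)-w(N-i)$.

## 3 Sequential mechanisms

Fix an order, and for the moment number the players $1,\dots,n$ accordingly. A **strategy** of player $i$ maps the earlier announcements $b_{<i}$ and his type $\theta_i$ to an announcement $b_i$. The announcement is **optimal** if it maximizes his final utility against every vector $c$ of announcements of the later players. A strategy is optimal if all its announcements are [1, 2].

Up to a term that he cannot influence, the utility of player $i$ is the welfare of the selected allocation with respect to $(b_{<i},\theta_i,c)$. Truth-telling maximizes this welfare. Hence $b_i$ is optimal iff
$$f(b_{\le i},c)\ \text{ is efficient for }\ (b_{<i},\theta_i,c)\quad\text{for all }c. \tag{1}$$

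We say that the player **does not overbid** if $b_i(T)\le\theta_i(T)$ for all $T$. The strategy proposed in [1] for the Vickrey auction has this property.

**Lemma 3.1.** *If $b_i\le\theta_i$ and $W(b_{\le i},c)=W(b_{<i},\theta_i,c)$ for all $c$, then $b_i$ is optimal.*

**Proof.** The allocation $f(b_{\le i},c)$ has welfare at least $W(b_{\le i},c)$ with respect to $(b_{<i},\theta_i,c)$. So (1) holds. $\Box$

In particular, if the earlier players were truthful, it is optimal for the last player to announce the **restriction** $T\mapsto\theta_n(T\cap S_n)$. When we specify only some announcements of a strategy, it is understood to be truthful elsewhere.

Now let the order $\sigma$ be uniformly random and public. For each $\sigma$ choose a vector of optimal strategies, and let $b^\sigma$ be the resulting announcements at the type vector $\theta$. Define
$$\rho_n(\mathcal V):=\inf\frac{\mathbb E\,[P(b^\sigma)]}{P(\theta)} .$$
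The infimum ranges over all $M$ and $f$, all generic $\theta\in\mathcal V^n$ with $P(\theta)>0$, and all such choices of strategies. We define $\rho_n^-(\mathcal V)$ in the same way, using only strategies that do not overbid. Clearly $\rho_n\le\rho_n^-$.

**Example 3.2.** Take one item and the values $2,1,0,\dots,0$. The player with value $1$ announces $0$ if the player with value $2$ has already moved. This is optimal by Lemma 3.1. Hence $\rho_n^-(\mathcal V)\le1/2$ for all our classes.

With two players and the non-generic values $1,1$, the second mover may announce $0$ in both orders, and nothing is ever paid. So the restriction to generic types is needed.

## 4 Sequential pivotal auctions

From now on $\theta$ is generic. In Sections 4 to 6, except in the examples, $b$ denotes the announcements produced in the given order by arbitrary optimal strategies. We write
$$X:=f(b),\qquad p_i:=p_i(\theta),\qquad q_i:=p_i(b).$$

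The next lemma says that an optimal announcement is correct, up to an additive constant, on every bundle that the player may still receive. Its proof adapts the envelope argument of Holmström [10].

**Lemma 4.1.** *Fix an order and number the players accordingly. There are constants $\kappa_1,\dots,\kappa_n$ with the following property. Let $k\le n$, let $c$ be any vector of announcements of the players after $k$, and let $Z:=f(b_{\le k},c)$. Then*

*(i) $b_j(Z_j)=\theta_j(Z_j)+\kappa_j$ for all $j\le k$,*

*(ii) $W(b_{\le k},c)=W(\theta_{\le k},c)+\kappa_1+\dots+\kappa_k$,*

*(iii) $Z$ is efficient for $(\theta_{\le k},c)$.*

**Proof.** Fix $j$ and a vector $c'$ of announcements of the players after $j$. Consider the two functions $W(b_{\le j},\lambda c')$ and $W(b_{<j},\theta_j,\lambda c')$ of $\lambda\in[0,1]$. Each is a maximum of finitely many affine functions, one for each allocation, and a given allocation has the same slope in both.

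By (1), for every $\lambda$ one allocation attains both maxima. So the derivatives agree at all but finitely many points, and the difference of the two functions is constant. Its value at $\lambda=0$ does not depend on $c'$; call it $\kappa_j$. Thus
$$W(b_{\le j},c')=W(b_{<j},\theta_j,c')+\kappa_j\quad\text{for all }c'. \tag{2}$$

For $c'=(b_{j+1},\dots,b_k,c)$ the allocation $Z$ attains both maxima in (2), which gives (i). Summing (2) over $j\le k$ with $c'=(\theta_{j+1},\dots,\theta_k,c)$ gives (ii). Part (iii) follows from (i) and (ii). $\Box$

For $k=n$ we see that $X$ is efficient for $\theta$. So by (G)
$$X_j\supseteq S_j\quad\text{and}\quad b_j(X_j)=\theta_j(S_j)+\kappa_j\qquad\text{for all }j. \tag{3}$$
In particular, the players' gain in social welfare is exactly the reduction of the payments.

**Corollary 4.2.** *The last player $i$ pays $q_i=p_i$. Consequently $\rho_n(\mathcal V)\ge1/n$ for all our classes.*

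**Proof.** Lemma 4.1(ii) with $k=n-1$ and $c=0$ gives $W_{N-i}(M;b)=W_{N-i}(M;\theta)+\sum_{j\neq i}\kappa_j$. By (3) the constants cancel in $q_i$. Each player is last with probability $1/n$, and all payments are non-negative. $\Box$

## 5 Unit demand

We first need a property of trees. Consider a rooted forest whose vertices are put in a uniformly random order. Let $D_i$ consist of the vertex $i$ and its descendants. Call the edge from $i$ to its parent **live** if some member of $D_i$ comes after that parent.

**Lemma 5.1.** *The expected number of non-root vertices that are joined to their root by live edges is exactly half the number of non-root vertices.*

**Proof.** For a non-root $i$ let $\xi_i$ be the number of members of $D_i$ joined to the parent of $i$ by live edges. It suffices to show that $\mathbb E\,\xi_i=|D_i|/2$. We have
$$\xi_i=\mathbf 1[\text{the edge from $i$ is live}]\cdot\Big(1+\sum_{j\text{ child of }i}\xi_j\Big).$$
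The second factor depends only on the relative order of $D_i$. The first is independent of this relative order and has mean $|D_i|/(|D_i|+1)$. By induction,
$$\mathbb E\,\xi_i=\frac{|D_i|}{|D_i|+1}\Big(1+\frac{|D_i|-1}{2}\Big)=\frac{|D_i|}2 .\qquad\Box$$

**Theorem 5.2.** *For unit demand valuations $\rho_n=\rho_n^-=1/2$ for all $n\ge2$.*

**Proof.** By Example 3.2 it suffices to show that $\mathbb E\,P(b)\ge P(\theta)/2$. We proceed in three steps.

*Step 1. The forest of payments.* We use the standard description of the payments by alternating paths (cf. [13]). Call $i$ a winner if $S_i\neq\emptyset$, and write then $S_i=\{e_i\}$. For each winner $i$ and each $j\ne i$ introduce an arc $i\to j$ of weight
$$g(i,j):=\theta_j(e_i)-\theta_j(S_j).$$
To *execute* a path or a cycle is to give $e_i$ to $j$, in place of his present bundle, for each of its arcs $i\to j$. Executing a cycle in $S$ yields an allocation that does not contain $S$. So by (G) every cycle has negative weight.

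We claim that $p_i$ is the largest weight of a path starting at $i$, the empty path included. Executing such a path shows that $p_i$ is at least its weight. Conversely, take the symmetric difference of $S$ and an optimal matching without $i$. The components that avoid $i$ cannot increase the welfare of $S$. The component of $i$ gives a path starting at $i$, whose weight is therefore at least $p_i$.

Since all cycles are negative, $p_i$ is also the largest weight of a walk starting at $i$. Hence every $i$ with $p_i>0$ has a *parent* $j$ such that
$$g(i,j)=p_i-p_j. \tag{4}$$
Fix one parent for each such $i$. A cycle of parent arcs would have weight $0$, so we obtain a forest on $N$. Its roots are the players with $p_i=0$, and it does not depend on the order.

For a non-root $d$ let $Y^d$ be obtained from $S$ by removing $d$ and executing the path from $d$ to its root. By (4) its welfare is $w(N-d)+p_d$, so it is an optimal allocation of $M$ among $N-d$. It is also lean. Indeed, $\theta_j(S_j)\ge p_j$ for all $j$, so each arc $i\to j$ of the path satisfies
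$$\theta_j(e_i)=p_i+\theta_j(S_j)-p_j\ge p_i>0 .$$

*Step 2. Live edges are announced correctly.* Let the edge from $i$ to its parent $j$ be live. Choose $d\in D_i$ who moves after $j$. Consider the continuation after the move of $j$ in which $d$ announces $0$ and the other remaining players are truthful. Let $Z$ be the allocation selected then.

By Lemma 4.1(iii), $Z$ induces an optimal allocation of $M$ among $N-d$ for $\theta$. By (G) it contains $Y^d$, so $Z_j=\{e_i\}$. Lemma 4.1(i) now gives $b_j(e_i)=\theta_j(e_i)+\kappa_j$. Together with (3) and (4) this yields
$$b_j(e_i)-b_j(X_j)=p_i-p_j .$$

Suppose that a player $i$ is joined to an ancestor $h$ by live edges. Remove $i$ from $X$ and execute the path from $i$ to $h$. The announced welfare of the others rises by $p_i-p_h$, so $q_i\ge p_i-p_h$. Let $\mu_i$ be the least $p_h$ over $h=i$ and all such ancestors $h$. Then
$$q_i\ \ge\ p_i-\mu_i=\int_0^\infty\mathbf 1[\mu_i\le\tau<p_i]\,d\tau. \tag{5}$$

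*Step 3. Summation.* Fix $\tau\ge0$ and keep the edge from $i$ to its parent only if $p_i>\tau$. The non-roots of the resulting forest are exactly the players with $p_i>\tau$.

An edge that is live in this forest is live in the original one, because the sets $D_i$ have only shrunk. So if a non-root $i$ is joined to its new root by live edges of the new forest, then $\mu_i\le\tau<p_i$. By Lemma 5.1 and (5),
$$\mathbb E\,P(b)\ \ge\ \int_0^\infty\tfrac12\,\big|\{i:p_i>\tau\}\big|\,d\tau=\tfrac12P(\theta).\qquad\Box$$

## 6 Gross substitutes

Under unit demand, a long chain that makes one payment fragile consists of many players who also pay. A player with several slots can lie on many chains and still pay only once. This changes the order of magnitude.

**Theorem 6.1.** *For gross substitutes valuations and all $n\ge2$,*
$$\frac{\sqrt{2n}-5/2}{n}\ \le\ \rho_n^-\ \le\ \frac2{\sqrt n}.$$

### 6.1 The upper bound

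By Example 3.2 we may assume that $n\ge4$. Put $L:=\lceil\sqrt n\rceil-1$. Take $n-1-L$ *clients*, $L$ *relays* numbered $1,\dots,L$, and one *loser*. For each client $i$ there are items $x_{i,0},\dots,x_{i,L}$. The players have the following assignment valuations.

- Client $i$ has one slot $(i,0)$, with an edge of weight $L+2$ to $x_{i,0}$.
- Relay $t$ has a slot $(i,t)$ for each client $i$, with edges of weight $L+2-t$ to $x_{i,t}$ and to $x_{i,t-1}$.
- The loser has one slot, with an edge of weight $1$ to every item $x_{i,L}$.

To make the types generic, add to the edge weights numbers from $(0,\varepsilon)$ that together with $1$ are linearly independent over $\mathbb Q$. We keep $n$ fixed and let $\varepsilon\to0$.

Filling a slot $(i,t)$ is worth at least $2$, and the loser's slot about $1$. So $S$ gives $x_{i,t}$ to slot $(i,t)$ and nothing to the loser. If a client or a relay is removed, the items of one chain can be shifted so that the loser is served and all remaining slots stay filled. Hence each client and each relay pays $1+O(\varepsilon)$, and $P(\theta)=n-1+O(\varepsilon)$.

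Let the clients and the loser be truthful. Relay $t$ deletes the edge between $(i,t)$ and $x_{i,t-1}$ for every $i$ such that client $i$ and the relays $1,\dots,t-1$ have all moved before him.

We show that this is optimal. Take any later announcements, and an efficient allocation for the case that relay $t$ is truthful. Suppose that it uses an edge that he deletes, so slot $(i,t)$ holds $x_{i,t-1}$. The $t$ slots $(i,0),\dots,(i,t-1)$ then share at most $t-1$ items. Let $(i,u)$ be the last empty one among them. Then slot $(i,s)$ holds $x_{i,s-1}$ for all $u<s\le t$.

Give instead $x_{i,s}$ to slot $(i,s)$ for $u\le s<t$, and leave $(i,t)$ empty. This uses only edges that are never deleted, and it raises the welfare by $t-u+O(\varepsilon)>0$, a contradiction. So the deletion never changes the maximal welfare, and Lemma 3.1 applies.

Under these strategies the allocation is still $S$, the loser pays nothing, and nobody pays more than $1+O(\varepsilon)$. If an edge in the chain of client $i$ is deleted, he pays only $O(\varepsilon)$: even without him, serving the loser would empty another slot. No edge in his chain is deleted iff he moves after all $L$ relays, which has probability $1/(L+1)$. So up to $O(\varepsilon)$ the expected total payment is at most
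$$L+\frac{n-1-L}{L+1}=L-1+\frac n{L+1}\le2\sqrt n-1 .$$
Finally, $(2\sqrt n-1)/(n-1)\le2/\sqrt n$ for $n\ge4$. $\Box$

With one client and $n-2$ relays all players in this construction have unit demand, and the client's expected payment falls by a factor of $n-1$ in the limit. So Theorem 5.2 has no player-by-player version.

### 6.2 The lower bound

Assume now that all types and announcements are gross substitutes and that nobody overbids.

**Lemma 6.2.** *Let $A$ consist of the first $k<n$ players.*

*(i) $W_A(T;b)=W_A(T;\theta)$ for all $T\subseteq M$.*

*(ii) If $Y$ is an allocation of $T$ among $A$ that is optimal for $b$, then it is optimal for $\theta$, and $b_j(Y_j)=\theta_j(Y_j)$ for all $j\in A$.*

*(iii) $b_j(X_j)=b_j(S_j)=\theta_j(S_j)$ for all $j\in A$.*

**Proof.** (i) Let the next player announce an additive valuation that is $0$ on $T$ and very large on each other item. Let the remaining players announce $0$. By Lemma 4.1(ii),
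$$W_A(T;b)-W_A(T;\theta)=\kappa_1+\dots+\kappa_k\quad\text{for all }T.$$
Taking $T=\emptyset$ shows that this sum is $0$. As $k<n$ is arbitrary, $\kappa_j=0$ for every player but the last.

(ii) This follows from (i) and $b\le\theta$.

(iii) By (3), $b_j(X_j)=\theta_j(S_j)$. Next, $(S_j)_{j\in A}$ is the lean optimal allocation of $S_A$ among $A$ for $\theta$, and it uses all of $S_A$. By (G) it is the only optimal one. Now apply (ii) with $T=S_A$. $\Box$

Let $B\subseteq N-i$ not contain the last player. Reallocate $S_B\cup S_i$ among $B$, and let every player $j\notin B\cup\{i\}$ keep $X_j$. By (3) and Lemma 6.2(iii) we get
$$q_i\ \ge\ W_B(S_B\cup S_i;b)-w(B). \tag{6}$$

We now introduce two quantities that depend only on the true types. For $i\notin A$ let
$$F(A,i):=W_A(S_A\cup S_i;\theta)-w(A)\ \ge0 .$$
This is what the players in $A$ would gain if they were given the items of $i$. For $d\in A$ let $\Delta(A,i,d):=\theta_d(Y_d)-\theta_d(S_d)$, where $Y$ is an allocation of $S_A\cup S_i$ among $A$ that is optimal for $\theta$. By (G) the choice of $Y$ does not matter. Clearly
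$$\sum_{d\in A}\Delta(A,i,d)=F(A,i). \tag{7}$$

We also have
$$F(N-i,i)=p_i. \tag{8}$$
Indeed, since $S$ is efficient, adding the items outside $S_N$ to $S_{N-i}$ does not increase $W_{N-i}(\cdot\,;\theta)$. By submodularity, neither does adding them to $S_N$.

The key lemma says that if $F(A,i)$ depends strongly on a player $d$, beyond his own share of the gain, then $d$ has to pay.

**Lemma 6.3.** *Let $A$ be the set of players who move before $i$. Then $q_i\ge F(A,i)$, and for every $d\in A$*
$$F(A,i)-F(A-d,i)\ \le\ \Delta(A,i,d)+q_d .$$

**Proof.** The first claim follows from (6) with $B=A$ and Lemma 6.2(i).

For the second, put $T:=S_A\cup S_i$ and $G:=W_{A-d}(\cdot\,;b)$. Let $Y$ be an allocation of $T$ among $A$ that is optimal for $b$. By Lemma 6.2(ii),
$$F(A,i)=\Delta(A,i,d)+\sum_{j\in A-d}b_j(Y_j)-w(A-d)\ \le\ \Delta(A,i,d)+G(T)-w(A-d).$$
Since $G$ is submodular,
$$G(T)\le G(S_{A-d}\cup S_i)+G(S_A)-G(S_{A-d}).$$
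We bound the three terms on the right:

- $G(S_{A-d}\cup S_i)\le F(A-d,i)+w(A-d)$, because nobody overbids;
- $G(S_A)\le q_d+w(A-d)$, by (6) for player $d$ and $B=A-d$;
- $G(S_{A-d})\ge w(A-d)$, by Lemma 6.2(iii).

Substituting these bounds gives the claim. $\Box$

**Proof of the lower bound in Theorem 6.1.** We average Lemma 6.3 over the order, in the spirit of Russo's formula [15]. Let $r_k$ be the expected payment of the $k$th mover. Let $\varphi_k$ be the expectation of $F(A,i)$, where $i$ is the $k$th mover and $A$ is the set of his predecessors. By Lemma 6.3 and (8),
$$r_k\ge\varphi_k,\qquad\varphi_n=P(\theta)/n .$$

Fix positions $j<k$ and apply Lemma 6.3 to the $k$th mover $i$ and the $j$th mover $d$. Given $(A,i)$, the player $d$ is uniformly distributed in $A$. So by (7) the expectation of $\Delta(A,i,d)$ is $\varphi_k/(k-1)$. Further, $(A-d,i)$ is distributed like the pair that defines $\varphi_{k-1}$. Hence
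$$\varphi_{k-1}\ \ge\ \frac{k-2}{k-1}\,\varphi_k-r_j\qquad\text{for all }j<k. \tag{9}$$

Let $m$ be the largest integer with $m(m+1)/2\le n$. Then $1\le m<n$ and $\binom m2\le n-m$. By maximality $m>\sqrt{2n}-3/2$. Put $r:=\min_{j\le n-m}r_j\ge0$. Applying (9) for $k=n,n-1,\dots,n-m+2$ gives by induction
$$\varphi_{n-s}\ \ge\ \Big(1-\frac s{n-1}\Big)\varphi_n-sr\qquad\text{for }0\le s<m .$$
We bound the payments of the first $n-m$ movers by $r$ and those of the last $m$ movers by $\varphi_{n-s}$:
$$\mathbb E\,P(b)\ \ge\ \Big(n-m-\binom m2\Big)r+\Big(m-\frac1{n-1}\binom m2\Big)\varphi_n\ \ge\ (m-1)\frac{P(\theta)}n .$$
Since $m-1>\sqrt{2n}-5/2$, the proof is complete. $\Box$

## 7 Beyond gross substitutes

Outside gross substitutes the last player alone can cancel almost all payments of the others. In the examples below all other players are truthful.

**Theorem 7.1.** *Let $n\ge2$.*

*(i) For the class of all valuations $\rho_n=\rho_n^-=1/n$.*

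*(ii) For single-minded valuations $\rho_n=1/n$.*

*(iii) For submodular valuations $1/n\le\rho_n\le\rho_n^-\le2/n$.*

**Proof.** The lower bounds are given by Corollary 4.2.

(i) Let the items form an $n\times n$ grid. Player $1$ values the bundles containing row $1$ at $3n$, and all others at $0$. Player $j\ge2$ has value $\alpha_j$ for row $j$ and $\beta_j$ for column $j$. He values a bundle at the larger of these that it contains, and at $0$ if it contains neither. Choose $1<\alpha_j<\beta_j<1+1/n$ so that these numbers and $1$ are linearly independent over $\mathbb Q$. The types are then generic.

In $S$ each player gets his row. Only player $1$ pays, namely $\sum_j(\beta_j-\alpha_j)>0$. Let the last player announce his restriction, and suppose that he is some $j\ge2$. An allocation among $N-1$ in which a column has positive announced value gives positive value only to columns, at most $n-2$ of them. Its announced welfare is below $n-1$, so all payments vanish. If player $1$ is last, the payments are unchanged. The ratio is $1/n$.

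(ii) We use the familiar example with complementary bidders (cf. [4]). Each player $j<n$ wants only item $j$, at a value $\alpha_j>0$, and the $\alpha_j$ are linearly independent over $\mathbb Q$. Player $n$ wants all $n-1$ items, at the value $\sum_j\alpha_j-\varepsilon$, where $0<\varepsilon<\min_j\alpha_j$. The types are generic, and each $j<n$ wins and pays $\alpha_j-\varepsilon$.

If player $n$ is last, he announces $0$ and nobody pays. If $j<n$ is last, he announces for his item a value above that of player $n$, and only he pays. The allocation does not change, so these announcements are optimal by (1). The ratio is again $1/n$.

(iii) By Example 3.2 we may assume that $n\ge5$. Take $n-2$ *members*, a *gate* and a *loser*. The items are $x_{ij}$ and $y_{ij}$ for distinct members $i,j$, and $z_i$ for each member $i$.

A *demand* is a weighted set of items. A player's value for a bundle is the total weight of those of his demands that the bundle intersects. Such coverage valuations are submodular. The demands are as follows.

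- For all distinct members $i,j$, member $i$ has the demand $\{x_{ij}\}$, member $j$ has $\{x_{ij},y_{ij}\}$, and the gate has $\{y_{ij},z_i\}$. Each has weight $2$.
- The loser has one demand, of weight $1$, consisting of all items $z_i$.

Add additive valuations of size at most $\varepsilon$ per item to make the types generic.

Only one allocation meets all demands of weight $2$. It gives $x_{ij}$ to $i$, $y_{ij}$ to $j$, and every $z_i$ to the gate, and it is $S$. Without member $i$, each $j\neq i$ can take $x_{ij}$, the gate can take the items $y_{ij}$, and the loser can be served with $z_i$. Without the gate the loser can be served directly. So $P(\theta)=n-1+O(\varepsilon)$.

Let the last player announce his restriction. The loser still pays nothing, and nobody pays more than $1+O(\varepsilon)$. A player pays more than $O(\varepsilon)$ only if without him the loser can be served while all remaining announced demands of weight $2$ are met. Three cases arise.

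*Case 1. The loser is last.* Then all payments are $O(\varepsilon)$.

*Case 2. The gate is last.* He now needs every $z_k$, so all members pay $O(\varepsilon)$.

*Case 3. A member $j$ is last.* He now needs all items $x_{jk}$ and $y_{kj}$. Remove a member $i\ne j$ and suppose that the loser gets $z_k$. The gate then needs $y_{kl}$ for all $l\ne k$. If $k\neq j$, this includes $y_{kj}$, which $j$ needs. If $k=j$, take a third member $l\notin\{i,j\}$. He has lost $y_{jl}$, so he needs $x_{jl}$, which $j$ needs too. Hence only $j$ and the gate can pay more than $O(\varepsilon)$.

So up to $O(\varepsilon)$ the expected total payment is at most $(2(n-2)+1)/n$, which is less than $2(n-1)/n$. $\Box$

## 8 Final remarks

Optimal strategies are not an equilibrium notion, and we make no prediction about which of them will be played. The lower bounds need no such prediction. They hold for every choice of optimal strategies, subject in Theorem 6.1 to the absence of overbidding, even if the players coordinate that choice knowing the order and all the types. So they limit both what a group can save and what a seller can lose.

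Two questions about gross substitutes remain open. The first is the constant in Theorem 6.1, which we have placed asymptotically between $\sqrt2$ and $2$. The second is the effect of overbidding. The proof of Lemma 6.3 compares announced and true welfare on the set $A-d$, which need not be an initial segment of the order, and there it depends on the absence of overbidding. For arbitrary optimal strategies we have shown only that $1/n\le\rho_n\le2/\sqrt n$.
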